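# The Minimax Threshold for Determining the Tubal Rank of a Smoothed Support Tensor Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized smoothed support tensor machine estimates the tubal rank of an $I_1\times I_2\times I_3$ coefficient from $N$ observations, but it can miss singular values as large as a fixed fraction of $\{(I_1\vee I_2)I_3/N\}^{1/2}$. This article determines how far that resolution can be improved. For each fixed $r\ge2$, the minimax size of the $r$-th singular value needed to distinguish tubal rank $r$ from smaller ranks is of order
$$(I_1I_2)^{1/4}\,I_3^{\,1/2-1/(4r)}\,N^{-1/2},$$
with no logarithmic factor. Thus the exponent of the tube length depends on the rank. The lower bound holds for Gaussian classes with identity covariance whenever $I_3\ge3$, $I_1\wedge I_2\ge2r$ and $N\ge r\sqrt{I_1I_2}\,I_3$. The upper bound is attained in one round of communication by pooling estimates of squared minors over the Fourier slices. It assumes sub-Gaussian covariates, a bounded coefficient and a locally strongly convex risk, with known bounds. It also assumes either a t-separable design, or a fixed bandwidth and local samples of size at least $4r^2m(I_1I_2I_3)^3$ on $m$ machines.

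**Key words and phrases:** Distributed inference; Minimax separation rate; Moment matching; Support tensor machine; Tubal rank.

## 1. Introduction

Images, videos and multichannel recordings are naturally stored as tensors, and a linear classifier for such data has a tensor coefficient. Support tensor machines (STMs) make this coefficient estimable by giving it low rank (Kotsia and Patras, 2011; Hao et al., 2013). The t-product of Kilmer and Martin (2011) leads to the tubal rank, which is the largest rank among the Fourier slices of a tensor.

Song et al. (2025) combined the tubal nuclear norm (Lu et al., 2020) with a smoothed hinge loss to define the regularized smoothed STM (RSSTM). With a penalty of order
$$\lambda_N=\{(I_1\vee I_2)I_3/N\}^{1/2},$$
they obtain an estimation error of order $\sqrt r\lambda_N$ at tubal rank $r$, and their experiments use the rank of the fit to estimate $r$. Their error bound ensures that the last component is retained when its singular value exceeds a multiple of $\sqrt r\lambda_N$. This leaves open how weak that component can be before every method fails to find the rank.

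Rank determination is better understood for a single matrix. Chen and Fang (2019) treat the irregular null hypothesis of bounded rank in fixed dimension. Drton et al. (2008) and Sturma et al. (2024) test rank constraints through unbiased estimates of minors. In high dimension, Thépaut and Verzelen (2021) identify $(I_1I_2)^{1/4}$ times the noise level as the optimal accuracy for the operator norm and the even Schatten norms. For tensors, rank-revealing algorithms threshold the singular values of the slices (Liu and Gu, 2025). Even at the optimal matrix accuracy, examining the slices separately only resolves tensor singular values of order $(I_1I_2)^{1/4}(I_3/N)^{1/2}$.

Pooling over slices helps when $r=1$. The null hypothesis is then a single point, and the classical detection rate is $(I_1I_2I_3)^{1/4}N^{-1/2}$ (Ingster and Suslina, 2003). For $r\ge2$, every slice may contain $r-1$ unknown components that are too weak to locate. Composite null hypotheses can destroy the benefit of pooling: for the orthant, testing is as hard as estimation up to logarithms (Blanchard et al., 2018). We are not aware of an earlier minimax result for the tubal rank.

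In this paper, we show that the answer lies strictly between these two benchmarks. The contributions are as follows.

(1) We prove that no test can distinguish tubal ranks $r-1$ and $r$ below the order $(I_1I_2)^{1/4}I_3^{1/2-1/(4r)}N^{-1/2}$, already for Gaussian classes (Theorem 1). We also show that RSSTM with a penalty of at least $6\lambda_N$ can fail at the much larger order $\lambda_N$ (Theorem 3).

(2) We construct a test that needs only independent summaries with bounded covariance (Theorem 2). For fixed $r$, it attains the lower bound in one round of communication, for t-separable designs and for general regular designs with large local samples (Theorem 4 and Corollary 1). It also gives an estimator of an unknown bounded rank (Corollary 2).

(3) In the same settings, we identify the source of the exponent. If all but the last $\ell$ singular values of every slice are above the noise level, then $1/(4r)$ is replaced by $1/(4\ell)$ in both bounds. The test does not need to know $\ell$.

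Section 2 presents the test and the lower bounds. Section 3 gives the distributed procedure and the minimax threshold, and Section 4 discusses what remains open. All proofs are in Appendices S1–S3.

**Notation.** Calligraphic letters denote real $I_1\times I_2\times I_3$ tensors. Put $D=\sqrt{I_1I_2}$ and $p=I_1I_2I_3$, and write $\vee,\wedge$ for maximum and minimum. If $\mathcal A$ has frontal slices $\mathcal A^{(j)}$, its Fourier slices are
$$A_k=I_3^{-1/2}\sum_{j=1}^{I_3}e^{-2\pi\mathrm i(j-1)k/I_3}\mathcal A^{(j)},\qquad k=0,\dots,I_3-1 .$$
Thus $\|\mathcal A\|_F^2=\sum_k\|A_k\|_F^2$ and $\mathrm{rank_t}(\mathcal A)=\max_k\mathrm{rank}(A_k)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote matrix singular values, with $\sigma_0=\infty$, and define
$$s_r(\mathcal A)=I_3^{-1/2}\sum_k\sigma_r(A_k),\qquad \delta_r(\mathcal A)=\Big\{\sum_k\sum_{i\ge r}\sigma_i^2(A_k)\Big\}^{1/2}.$$
Here $s_r$ is the tensor singular value $\mathcal S(r,r,1)$ of the t-SVD, and $\|\mathcal A\|_*=\sum_rs_r(\mathcal A)$ is the tubal nuclear norm. The quantity $\delta_r$ is the Frobenius distance to the tensors of tubal rank below $r$. By Cauchy–Schwarz, $s_r\le\delta_r$.

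## 2. Tubal rank determination for the smoothed STM

### 2.1 Model and estimation

Let $\{(y_i,\mathcal X_i)\}_{i=1}^N$ be independent copies of $(y,\mathcal X)$, where $y\in\{-1,1\}$. The smoothed hinge loss is $L_h(t)=\mathbb E(1-t+hU)_+$, where $0<h\le1$ and $U$ has the standard Gaussian or the Epanechnikov density. Write $\theta=(\beta,\mathrm{vec}\,\mathcal B)$ and $z=y(1,\mathrm{vec}\,\mathcal X)$. Let $\theta^*=(\beta^*,\mathrm{vec}\,\mathcal B^*)$ minimize $F(\theta)=\mathbb EL_h(z^{\mathsf T}\theta)$. We consider
$$H_0:\ \mathrm{rank_t}(\mathcal B^*)<r\qquad\text{against}\qquad H_1:\ \mathrm{rank_t}(\mathcal B^*)=r,\quad s_r(\mathcal B^*)\ge\rho .\tag{2.1}$$
For a class $\mathscr P$ of distributions, the minimax threshold $\rho^*(\mathscr P)$ is the infimum of those $\rho$ for which some test has worst-case error probabilities of the two kinds summing to at most $1/2$. The relevant rates are
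$$\rho_\ell=(I_1I_2)^{1/4}\,I_3^{\,1/2-1/(4\ell)}\,N^{-1/2},\qquad \ell=1,2,\dots$$

Our test takes as input independent tensors $\mathcal Y_1,\mathcal Y_2,\dots$ such that
$$\mathbb E\mathcal Y_i=\mathcal M,\qquad \mathrm{Cov}(\mathrm{vec}\,\mathcal Y_i)\preceq v^2I,\tag{2.2}$$
where $v$ is known. Section 3 constructs these summaries from the data.

For $I_1\times I_2$ matrices $E_1,\dots,E_j$, put
$$\mathsf C(E_1,\dots,E_j)=\Pi_j(E_1\otimes\cdots\otimes E_j)\Pi_j,$$
where $\Pi_j$ is the orthogonal projection onto the antisymmetric tensors of order $j$, in the appropriate dimension. The map $\mathsf C$ is multilinear and symmetric. Moreover, $\|\mathsf C(E,\dots,E)\|_F^2$ is the sum of the squared moduli of the $j\times j$ minors of $E$. This sum is the $j$-th elementary symmetric polynomial in the $\sigma_i^2(E)$. An unbiased estimate of it for the slice $M_k$ is
$$\widehat e_{jk}=\mathrm{Re}\,\big\langle\mathsf C(Y_{1,k},\dots,Y_{j,k}),\ \mathsf C(Y_{j+1,k},\dots,Y_{2j,k})\big\rangle .\tag{2.3}$$

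If $\mathrm{rank_t}(\mathcal M)<r$, every $\widehat e_{rk}$ has mean zero. Its variance, however, grows with the unknown leading singular values of $M_k$. We therefore normalize each slice by independent estimates of its smaller minors.

> **Algorithm 1** Pooled minor test.
>
> **Input:** $\mathcal Y_1,\dots,\mathcal Y_{4r^2}$, the bound $v$, and a level $\alpha\in(0,1)$.
>
> 1. Divide all tensors by $\nu=(20rv^2D)^{1/2}$. Arrange them in groups $t=0,\dots,2r-1$, each of size $2r$.
> 2. For each $k$ and $j\le r$, compute $\widehat e^{(t)}_{jk}$ by (2.3) from the first $2j$ members of group $t$.
> 3. Let $\widehat W_k$ be the maximum of $1$ and all $\widehat e^{(t)}_{jk}$ with $1\le j<r$ and $t\ge1$.
> 4. Set $T=\sum_k\widehat e^{(0)}_{rk}/\widehat W_k$.
>
> **Output:** $\phi=I\{T>\sqrt{I_3/\alpha}\}$.

By polarization and the Cauchy–Binet formula, (2.3) is a linear combination of coefficients of $4^j$ characteristic polynomials of matrices of size $I_1\wedge I_2$. For fixed $r$, the cost of Algorithm 1 therefore has the order of one t-SVD.

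### 2.2 Theoretical results

Let $\kappa\ge1$ be a known constant.

**Assumption 1.** $\|\theta^*\|_2\le\kappa$ and $\nabla^2F(\theta^*)\succeq\kappa^{-1}I$.

**Assumption 2.** $\mathbb E\exp\{(u^{\mathsf T}z)^2/\kappa^2\}\le2$ for all unit vectors $u$.

**Assumption 3** (t-separable design). The Fourier slices of $\mathbb E[y\mathcal X]$ are $P_kB_k^*Q_k$, where $P_k,Q_k$ are unknown square matrices with $\sigma_{\min}(P_k)\sigma_{\min}(Q_k)\ge\kappa^{-1}$.

**Remark 1.** *Assumptions 1 and 2 are versions of the curvature and tail conditions of Song et al. (2025), here with a bounded coefficient and curvature in every direction. To interpret Assumption 3, take equally likely Gaussian classes with common covariance operator $\Sigma$. The equation $\nabla F(\theta^*)=0$ and Stein's identity give*
$$\mathbb E[y\mathcal X]=\frac{\mathbb EL_h''(z^{\mathsf T}\theta^*)}{|\mathbb EL_h'(z^{\mathsf T}\theta^*)|}\,\Sigma\mathcal B^*,$$
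*and the scalar factor is at least $1/\kappa$ under Assumption 1. After enlarging $\kappa$, Assumption 3 thus covers every unknown covariance of the t-product form $\Sigma\mathcal B=\mathcal P*\mathcal B*\mathcal Q$ whose eigenvalues are bounded below. This includes the identity covariance in the simulations of Song et al. (2025).*

The lower bounds use the following distributions, which we call *Gaussian models*:
$$\mathbb P(y=\pm1)=\tfrac12,\qquad \mathcal X=y(\mathcal A+\mathcal Z),\qquad 1\le\|\mathcal A\|_F\le2 .\tag{2.4}$$
Here $\mathcal Z$ has independent standard normal entries and is independent of $y$.

**Lemma 1** *There is an absolute constant $\kappa_0$ such that every Gaussian model satisfies Assumptions 1–3 with $\kappa=\kappa_0$, for all $0<h\le1$. Moreover, $\beta^*=0$ and $\mathcal B^*=c_{\mathcal A}\mathcal A$ with $c_{\mathcal A}\ge1/40$.*

**Theorem 1** *Let $I_3\ge3$, $2\le r\le(I_1\wedge I_2)/2$ and $N\ge rDI_3$. For every $1\le\ell\le r$ and $0<\eta\le1$, there are families $\mathscr G_0,\mathscr G_1$ of Gaussian models such that, on $\mathscr G_\epsilon$,*
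$$\mathrm{rank_t}(\mathcal B^*)=r-1+\epsilon,\qquad s_{r-1+\epsilon}(\mathcal B^*)\ge\frac{\eta\rho_\ell}{1200\,\ell^2},\qquad \min_k\sigma_{r-\ell}(B_k^*)\ge\frac1{80\sqrt{rI_3}},$$
*and every test $\phi$ based on all $N$ observations satisfies*
$$\sup_{\mathscr G_0}\mathbb P(\phi=1)+\sup_{\mathscr G_1}\mathbb P(\phi=0)\ge1-\eta^{2\ell}.$$

**Remark 2.** *The proof gives the slices random singular vectors and $\ell$ weak singular values proportional to $|\sin\{\pi(j+\epsilon/2)/\ell\}|$, $0\le j<\ell$. One of these vanishes when $\epsilon=0$, and none does when $\epsilon=1$. Nevertheless, the two random slices have the same moments below degree $2\ell$. Moment matching goes back to Lepski et al. (1999), and Kong and Valiant (2017) and Thépaut and Verzelen (2021) apply it to spectra. Exponents that depend on the model order also occur in finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here the rank constraint limits the number of moments that can be matched, because the squared minors separate the hypotheses at degree $2\ell$.*

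The next theorem requires neither Gaussian noise nor independence between slices. It places no upper bound on the singular values.

**Theorem 2** *Let $1\le\ell\le r\le I_1\wedge I_2$. Under (2.2), Algorithm 1 has the following properties.*

*(1) If $\delta_r(\mathcal M)\le v$, then $\mathbb P(\phi=1)\le\alpha$.*

*(2) If $\min_k\sigma_{r-\ell}(M_k)\ge5rv\sqrt D$ and*
$$\delta_r(\mathcal M)\ge102\,\alpha^{-3/2}r^2v\sqrt D\,I_3^{\,1/2-1/(4\ell)},$$
*then $\mathbb P(\phi=0)\le\alpha$. The first of these two conditions is void when $\ell=r$.*

### 2.3 Resolution of the RSSTM estimator

The RSSTM estimator minimizes
$$\frac1N\sum_{i=1}^NL_h\{y_i(\beta+\langle\mathcal B,\mathcal X_i\rangle)\}+\lambda\|\mathcal B\|_* .\tag{2.5}$$
In Gaussian models, the theory of Song et al. (2025) takes $\lambda$ to be at least a sufficiently large multiple of $\lambda_N$.

**Theorem 3** *Let $I_3\ge3$, $2\le r\le I_1\wedge I_2$ and $N\ge r(I_1\vee I_2)I_3$. There are two Gaussian models, indexed by $j\in\{r-1,r\}$, with $\mathrm{rank_t}(\mathcal B^*)=j$ and $s_j(\mathcal B^*)\ge\lambda_N/60$, and a coupling of their samples with the following property. For each fixed $\lambda\ge6\lambda_N$, the two problems (2.5) have the same nonempty set of minimizers with probability at least $1-I_3e^{-(I_1\vee I_2)/2}-2^{1-N}$.*

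When $I_1\vee I_2\gg\log I_3$, no function of such a fit can therefore determine the rank in both models. The ratio of $\lambda_N$ to $\rho_r$ is
$$I_3^{\,1/(4r)}\{(I_1\vee I_2)/(I_1\wedge I_2)\}^{1/4}.$$

## 3. Communication-efficient distributed rank determination

### 3.1 Model and estimation

Suppose that $m$ machines hold $n$ observations each, so that $N=mn$. The centralized problem is the case $m=1$. We form the summaries in one of two ways.

> **Algorithm 2** One-round distributed test.
>
> Put $J=4r^2$ and use either (a) or (b).
>
> (a) *Gradient summaries.* Fix $J$ disjoint blocks of $\lfloor N/J\rfloor$ observations. Each machine transmits its partial sums of $y_i\mathcal X_i$ over these blocks. Let $\mathcal Y_j$ be the mean over block $j$.
>
> (b) *Local fits.* Each machine forms $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations. On each block, it minimizes the unpenalized smoothed hinge risk over $\|\theta\|_2\le2\kappa$ and transmits the coefficient. Let $\mathcal Y_j$ be the average of the $j$-th coefficients over the machines.
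>
> **Output:** the result $\phi$ of Algorithm 1 with $v=C_0r/\sqrt N$.

The summaries in (a) are proportional to gradients of the smoothed hinge risk at the origin. For fixed $r$, both versions transmit $O(mI_1I_2I_3)$ numbers, as does the distributed estimator of Song et al. (2025).

### 3.2 Statistical properties of the distributed test

The two versions correspond to the following settings.

* **Setting (a).** Assumptions 1–3 hold and $N\ge4r^2$. Constants depend only on $\kappa$.
* **Setting (b).** Assumptions 1–2 hold and $n\ge4r^2mp^3$. Constants depend only on $\kappa$ and $h$.

**Remark 3.** *Setting (a) allows any number of machines, any $h\in(0,1]$, and $N\ll p$. Setting (b) imposes no structure on the covariance and treats $h$ as fixed. Its sample size condition is strong. For large $n$, however, it follows from condition (3.13) in Corollary 4 of Song et al. (2025), which gives $n^2/N\gtrsim r^2p^3\log^4n$.*

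**Theorem 4** *Let $1\le\ell\le r\le I_1\wedge I_2$. In either setting, there are constants $C_0,C$ such that the corresponding version of Algorithm 2 satisfies the following.*

*(1) If $\mathrm{rank_t}(\mathcal B^*)<r$, then $\mathbb P(\phi=1)\le\alpha$.*

*(2) If $\min_k\sigma_{r-\ell}(B_k^*)\ge Cr^2\sqrt{D/N}$ and $\delta_r(\mathcal B^*)\ge C\alpha^{-3/2}r^3\rho_\ell$, then $\mathbb P(\phi=0)\le\alpha$.*

Together with Theorem 1, this gives the main result.

**Corollary 1** *Let $\kappa\ge\kappa_0$, $I_3\ge3$, $2\le r\le(I_1\wedge I_2)/2$ and $N\ge rDI_3$. Let $\mathscr P$ consist of all distributions allowed in Setting (a), or of all those allowed in Setting (b). Then*
$$c\,r^{-2}\ \le\ \frac{\rho^*(\mathscr P)}{(I_1I_2)^{1/4}\,I_3^{\,1/2-1/(4r)}\,N^{-1/2}}\ \le\ C\,r^3 .$$
*More generally, let $1\le\ell<r$, and let $\mathscr P_{\ell,w}$ be the subclass on which $\min_k\sigma_{r-\ell}(B_k^*)\ge w$. If $Cr^2\sqrt{D/N}\le w\le(80\sqrt{rI_3})^{-1}$, then*
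$$c\,\ell^{-2}\rho_\ell\le\rho^*(\mathscr P_{\ell,w})\le Cr^3\rho_\ell .$$

**Remark 4.** *For $r=2,3,4,\dots$, the exponent of $I_3$ is $3/8,\ 5/12,\ 7/16,\dots$, compared with $1/2$ for RSSTM. The polynomial gain in $I_3$ disappears at logarithmic rank. Indeed, if $r\ge\log I_3$, Theorem 1 with $\ell=\lceil\log I_3\rceil$ gives $\rho^*(\mathscr P)\ge c\sqrt{DI_3/N}/\log^2I_3$. For square slices, no method then improves on $\lambda_N$ by more than a factor of order $\log^2I_3$.*

Now suppose that only an upper bound $\bar r\le I_1\wedge I_2$ on the rank is known. Form the summaries and $v$ with $\bar r$ in place of $r$. For each $j\le\bar r$, run Algorithm 1 for rank $j$ at level $\alpha/\bar r$ on the first $4j^2$ summaries. Let $\widehat r$ be the largest $j$ for which the test rejects, or $0$ if none does.

**Corollary 2** *Assume Setting (a) or (b) with $\bar r$ in place of $r$, and let $\mathrm{rank_t}(\mathcal B^*)=r\in\{1,\dots,\bar r\}$. Then $\mathbb P(\widehat r>r)\le\alpha$. If also $s_r(\mathcal B^*)\ge C\alpha^{-3/2}\bar r^{9/2}\rho_r$, then $\mathbb P(\widehat r=r)\ge1-\alpha$.*

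The exponent in Corollary 2 is that of the true rank $r$, although the procedure only uses $\bar r$.

## 4. Discussion

For fixed rank, and in the settings of Section 3, we have found the threshold for tubal rank determination up to constants. It is smaller than the estimation rate of the RSSTM by a power of the tube length. That power is governed by the number of singular values per slice that may lie below the noise level.

Several questions remain. The two bounds in Corollary 1 differ by a factor of order $r^5$, so the exact dependence on a growing rank is unknown. We also do not know the threshold for an unstructured unknown covariance when the sample is smaller than Setting (b) requires. Finally, the test uses a known bound $\kappa$ and extensive sample splitting. Its constants are conservative, and we have not studied its numerical performance.

## Supplementary Materials

### Appendix S1. Proofs of the lower bounds

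**Proof of Lemma 1.** Put $\Delta=\|\mathcal A\|_F$ and $V=\langle y\mathcal X,\mathcal A\rangle/\Delta\sim N(\Delta,1)$. The convex function $f(\gamma)=\mathbb EL_h(\gamma V)$ satisfies $f(0)\le2$ and $f(\gamma)\ge|\gamma|\,\mathbb E(-V)_+$. It therefore has a minimizer $\gamma$ with $|\gamma|\le C$, for an absolute constant $C$.

The function $L_h''(t)$ is the density of $hU$ at $1-t$. This density is symmetric and unimodal, so $L_h''(t)\le1/(2|1-t|)\le1$ for $|t|\le1/2$. Since $-1\le L_h'\le0$, we get $|L_h'(t)-L_h'(0)|\le2|t|$ for all $t$. Also $L_h'(0)\le-1/2$. Hence
$$f'(x)\le-\Delta/2+2|x|\,\mathbb EV^2\le-1/2+10|x|,$$
and so $\gamma\ge1/20$.

At $\theta=(0,\gamma\,\mathrm{vec}\,\mathcal A/\Delta)$, we have $z^{\mathsf T}\theta=\gamma V$. The coordinates of $z$ orthogonal to $\theta$, including $y$, are centered, have identity covariance, and are independent of $V$. Thus $\nabla F(\theta)=0$, and the eigenvalues of $\nabla^2F(\theta)$ are
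$$\mathbb E[V^iL_h''(\gamma V)]=\gamma^{-1}\mathbb E[\xi^i\varphi(\xi-\Delta)],\qquad i=0,2,$$
where $\xi=(1-hU)/\gamma$ and $\varphi$ is the standard normal density. The event $-1\le U\le0$ has probability at least $1/3$, and on it $1/C\le\xi\le40$. Both eigenvalues are therefore bounded below by a positive absolute constant.

It follows that $\theta=\theta^*$ and $c_{\mathcal A}=\gamma/\Delta\in[1/40,C]$, which proves Assumption 1. Assumption 2 is immediate from (2.4). Assumption 3 holds because $\mathbb E[y\mathcal X]=\mathcal B^*/c_{\mathcal A}$. ∎

**Lemma S1.** *Let $d_1,d_2\ge\ell$, $0<a\le1/(48\ell^2)$ and $\tau^2=a\sqrt{d_1d_2}$. Let $U,V$ be independent, uniformly distributed $d_1\times\ell$ and $d_2\times\ell$ real matrices with orthonormal columns. For $\epsilon\in\{0,1\}$, put*
$$\Theta_\epsilon=\tau\,U\,\mathrm{diag}\big(|\sin\{\pi(j+\epsilon/2)/\ell\}|:0\le j<\ell\big)V^{\mathsf T}.$$
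*Let $P_\epsilon$ be the law of $\Theta_\epsilon+Z$, where $Z$ is an independent standard Gaussian matrix. Then*
$$H^2(P_0,P_1):=\int\big(\sqrt{dP_0}-\sqrt{dP_1}\big)^2\le2(48\ell^2a)^{2\ell}.$$

**Proof.** *Step 1: matching moments.* Let $f$ be a polynomial of degree below $2\ell$ in the matrix entries. Then $\mathbb Ef(U\mathrm{diag}(\lambda)V^{\mathsf T})$ is a polynomial in $\lambda$ that is invariant under permutations and sign changes. It is therefore a polynomial in the power sums $\sum_j\lambda_j^{2s}$ with $s<\ell$.

Now $\sin^{2s}x$ is a linear combination of the functions $e^{2\mathrm ikx}$ with $|k|\le s$. For $s<\ell$, its sum over the points $x_0+\pi j/\ell$, $0\le j<\ell$, does not depend on $x_0$. So $\Theta_0$ and $\Theta_1$ have the same moments below degree $2\ell$.

*Step 2: overlaps.* Fix $\epsilon$, and let $S$ be the inner product of two independent copies of $\Theta_\epsilon$. Its law is symmetric and equals that of $\tau^2\sum_{i,j\le\ell}\lambda_i\lambda_jO_{ij}O'_{ij}$. Here $0\le\lambda_i\le1$, and $O,O'$ are independent Haar orthogonal matrices of sizes $d_1,d_2$.

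We use the standard comparison with Gaussian matrices; see, for example, Tropp (2012). A $d\times d$ standard Gaussian matrix has polar decomposition $G=O(G^{\mathsf T}G)^{1/2}$, with independent factors and $O$ Haar distributed. Hence $\mathbb E[G\mid O]=c_dO$, where $c_d$ is the mean of a uniformly chosen singular value of $G$. That singular value has second moment $d$ and fourth moment $d(2d+1)$. Hölder's inequality gives $c_d^2\ge d^2/(2d+1)\ge d/3$.

Put $\varepsilon=6\ell a$. For independent standard normal $g,g'$ and $|x|<1$, we have $\mathbb Ee^{xgg'}=(1-x^2)^{-1/2}$. Conditional Jensen's inequality therefore yields
$$\mathbb Ee^{S/\varepsilon}\le\{1-(3a/\varepsilon)^2\}^{-\ell^2/2}=\{1-1/(4\ell^2)\}^{-\ell^2/2}\le2 .$$
Consequently $\mathbb ES^j/j!\le\varepsilon^j$ for $j\ge1$, and the odd moments vanish.

*Step 3: likelihood ratios.* Let $f_\epsilon$ be the density of $P_\epsilon$ with respect to the law of $Z$. Norms and probabilities in this step refer to that law. In multi-index notation, the Hermite expansion is
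$$f_\epsilon=\sum_{\mathbf k}\mathbb E[\Theta_\epsilon^{\mathbf k}]\,\mathrm{He}_{\mathbf k}/\mathbf k!.$$
Its component of degree $j$ has squared $L^2$ norm $\mathbb ES^j/j!$. Steps 1 and 2 give
$$\|f_0-f_1\|_2^2\le4\sum_{j\ge2\ell}\varepsilon^j\le8\varepsilon^{2\ell}.$$

Gaussian hypercontractivity states that $\|f\|_s\le(s-1)^{j/2}\|f\|_2$ for $s\ge2$ and $f$ in the $j$-th Wiener chaos (Janson, 1997, Chapter 5). Since $2\ell\varepsilon\le1/4$,
$$\|f_0-1\|_{2\ell}\le\sum_{i\ge1}(2\ell\varepsilon)^i\le4\ell\varepsilon,\qquad\text{so}\qquad\mathbb P(f_0<1/2)\le(8\ell\varepsilon)^{2\ell}.$$
Considering separately the cases $f_0+f_1\ge1/2$ and $f_0+f_1<1/2$ shows that
$$(\sqrt{f_0}-\sqrt{f_1})^2\le2(f_0-f_1)^2+I\{f_0<1/2\}.$$
Hence $H^2(P_0,P_1)\le16\varepsilon^{2\ell}+(8\ell\varepsilon)^{2\ell}\le2(48\ell^2a)^{2\ell}$. ∎

**Proof of Theorem 1.** Put
$$d_i=I_i-r+\ell,\qquad a=\frac{\eta^2I_3^{-1/(2\ell)}}{48\ell^2},\qquad w_0=\frac1{2\sqrt{rI_3}},\qquad k_0=\Big\lfloor\frac{I_3-1}2\Big\rfloor .$$
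Then $d_i\ge\ell\vee(I_i/2)$ and $I_3/4\le k_0\le I_3/2$. Let $\Theta_{\epsilon,1},\dots,\Theta_{\epsilon,k_0}$ be independent copies of the matrix in Lemma S1. Define a random real tensor $\mathcal A$ by
$$A_k=A_{I_3-k}=\begin{pmatrix}w_0\mathrm{Id}_{r-\ell}&0\\0&(2N)^{-1/2}\Theta_{\epsilon,k}\end{pmatrix},\qquad1\le k\le k_0 .$$
Set $A_0=\mathrm{diag}(w_0\mathrm{Id}_{r-\ell},0)+E_{11}$, where $E_{11}$ is the first matrix unit. If $I_3$ is even, set $A_{I_3/2}=\mathrm{diag}(w_0\mathrm{Id}_{r-\ell},0)$.

Since $N\ge rDI_3$,
$$1\le\|\mathcal A\|_F\le1+w_0\sqrt{rI_3}+\{I_3\ell\tau^2/(2N)\}^{1/2}\le2,\qquad \tau/\sqrt{2N}\le w_0 .$$
Let $\mathscr G_\epsilon$ be the family of Gaussian models generated by the possible values of $\mathcal A$.

The slices $A_0$ and $A_{I_3/2}$ have rank at most $r-1$. Each of the other $2k_0$ slices has rank $r-1+\epsilon$. Its nonzero singular values are at least $\tau/(\ell\sqrt{2N})$, because $\sin\{\pi/(2\ell)\}\ge1/\ell$. Lemma 1 and $\tau^2\ge aD/2$ now give
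$$s_{r-1+\epsilon}(\mathcal B^*)\ge\frac1{40}\cdot\frac{\sqrt{I_3}}2\cdot\frac{\tau}{\ell\sqrt{2N}}\ge\frac{\eta\rho_\ell}{80\sqrt{192}\,\ell^2}\ge\frac{\eta\rho_\ell}{1200\,\ell^2}.$$
Also $\sigma_{r-\ell}(B_k^*)\ge w_0/40$ for every $k$.

The mean $\bar{\mathcal Y}=N^{-1}\sum_iy_i\mathcal X_i$ is sufficient for $\mathcal A$. The entries of $\bar Y_0$, of $\bar Y_{I_3/2}$ when present, and of $\sqrt2\,\mathrm{Re}\,\bar Y_k$ and $\sqrt2\,\mathrm{Im}\,\bar Y_k$ for $1\le k\le k_0$ form orthonormal real coordinates. Under the prior with index $\epsilon$, the lower right blocks of the matrices $\sqrt{2N}\,\mathrm{Re}\,\bar Y_k$ are independent with law $P_\epsilon$. The remaining coordinates are independent of these blocks, and their law does not depend on $\epsilon$.

Total variation is at most $H$, and $H^2$ is subadditive over products. The total variation distance between the two mixtures is therefore at most
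$$\{k_0H^2(P_0,P_1)\}^{1/2}\le\sqrt{I_3}\,(48\ell^2a)^\ell=\eta^{2\ell}.$$
Bounding each worst-case error by its average under the prior completes the proof. ∎

**Proof of Theorem 3.** Put $d=I_1\vee I_2$. For $j\in\{r-1,r\}$, take $A_0=E_{11}$ and $A_k=\sqrt{d/N}\,\mathrm{diag}(\mathrm{Id}_j,0)$ for $k\ne0$. Then $1\le\|\mathcal A\|_F^2\le2$ and $s_j(\mathcal A)\ge2\lambda_N/3$. Lemma 1 gives the assertions about $\mathcal B^*$. Couple the samples by using the same $y_i$ and $\mathcal Z_i$.

Restrict (2.5) to tensors with $B_k=0$ for all $k\ne0$. This problem involves only the labels and the zero-frequency slices, so it is the same for both samples. If both labels occur, which has probability $1-2^{1-N}$, it is coercive. Let $\theta_0$ be its minimizer of least norm.

The gradient of the empirical loss with respect to $\mathcal B$ at $\theta_0$ is $\mathcal G=N^{-1}\sum_ic_i(\mathcal A+\mathcal Z_i)$. The coefficients satisfy $|c_i|\le1$, are the same in both models, and are independent of the nonzero-frequency slices of the $\mathcal Z_i$. Conditionally on the $c_i$, those slices of $N^{-1}\sum_ic_i\mathcal Z_i$ are the slices of a standard Gaussian tensor, multiplied by a factor of at most $N^{-1/2}$.

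These Gaussian slices are built from $I_3-1$ real standard Gaussian matrices. Each such matrix has operator norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$. On the intersection of these events, in both models,
$$\sqrt{I_3}\max_{k\ne0}\sigma_1(G_k)\le(1+3\sqrt2)\lambda_N<\lambda .$$

For any $\theta$, let $\mathcal B''$ be the part of $\mathcal B$ at nonzero frequencies. The penalty is additive over slices. By convexity and the restricted optimality of $\theta_0$, the objective at $\theta$ exceeds that at $\theta_0$ by at least
$$\langle\mathcal G,\mathcal B''\rangle+\lambda\|\mathcal B''\|_*\ge\{\lambda-(1+3\sqrt2)\lambda_N\}\|\mathcal B''\|_* .$$
The minimizers of both full problems are thus exactly those of the common restricted problem. ∎

### Appendix S2. Proof of Theorem 2

In Lemmas S2 and S3, all tensors have been divided by $\nu$, so their covariance is at most $(20rD)^{-1}I$. Let $x_{1k}\ge x_{2k}\ge\cdots$ be the squared singular values of the rescaled $M_k$. Let $e_{jk}$ be their elementary symmetric polynomials, with $e_{0k}=1$, and put $W_{jk}=\max_{0\le i\le j}e_{ik}$. We omit $k$ when considering a single slice.

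**Lemma S2.** *For $1\le j\le r$ and deterministic real numbers $c_k$, we have $\mathbb E\widehat e_{jk}=e_{jk}$ and*
$$\mathrm{Var}\Big(\sum_kc_k\widehat e_{jk}\Big)\le\frac18\sum_kc_k^2\,W_{j-1,k}W_{jk}.$$

**Proof.** Unbiasedness follows from independence and multilinearity. Let $\xi_i\in\mathbb C^p$ collect all Fourier slices of $\mathcal Y_i-\mathcal M$. The transform is unitary, so $\mathbb E\xi_i\xi_i^{\mathsf H}\preceq(20rD)^{-1}I$. The same holds for the conjugate of $\xi_i$.

For a single slice and $0\le a\le j$, define
$$\Phi_a(\Xi)=\Pi_j\big(\Xi\otimes M^{\otimes(j-a)}\big)\Pi_j,\qquad \Xi\in\mathbb C^{I_1^a\times I_2^a}.$$
Since $\Pi_j=\Pi_j(I\otimes\Pi_{j-a})=(I\otimes\Pi_{j-a})\Pi_j$, we may replace $M^{\otimes(j-a)}$ by $\mathsf C(M,\dots,M)$. Hence $\|\Phi_a\|_{op}^2\le e_{j-a}$. The domain of $\Phi_a$ has dimension $D^{2a}$, so $\Phi_b^*\Phi_a$ has rank at most $D^{2(a\wedge b)}\le D^{a+b}$. Therefore
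$$\|\Phi_b^*\Phi_a\|_F^2\le D^{a+b}e_{j-a}e_{j-b}.\tag{S.1}$$

Expand the weighted sum of the inner products in (2.3), before taking real parts, according to the set $S\subseteq\{1,\dots,2j\}$ of positions occupied by noise. Terms with different $S$ are orthogonal in $L^2$, and $S=\emptyset$ gives the mean.

Suppose that $S$ has $a$ positions in the first half and $b$ in the second, with $a+b\ge1$. Its term is a linear function of the Kronecker product of the $\xi_i$, $i\in S$, with those in one half conjugated. By independence, this product has second moment matrix at most $(20rD)^{-(a+b)}I$. Different slices use disjoint coordinates of the product. The coefficient vector thus has squared norm $\sum_kc_k^2\|\Phi_{b,k}^*\Phi_{a,k}\|_F^2$. By (S.1), the second moment of the term is at most
$$(20r)^{-|S|}\sum_kc_k^2W_{j-1,k}W_{jk}.$$
Finally, $\sum_{S\ne\emptyset}(20r)^{-|S|}\le e^{1/10}-1<1/8$. ∎

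**Lemma S3.** *The ratios $\omega_k=W_{r-1,k}/\widehat W_k$ satisfy $\mathbb E\omega_k^2\le5$ and $\mathbb E\omega_k^{-1}\le2r$.*

**Proof.** The weight $\widehat W$ involves $(r-1)(2r-1)$ estimates. Each has mean at most $W_{r-1}$ and variance at most $W_{r-1}^2/8$. Hence
$$\mathbb E\widehat W\le W_{r-1}\big[1+\{(r-1)(2r-1)/8\}^{1/2}\big]\le2rW_{r-1},$$
which is the second assertion.

By Newton's inequalities, the ratios $e_j/e_{j-1}$ are nonincreasing, where we set them to zero beyond the rank. It follows that $R_j:=W_j/W_{j-1}=1\vee(e_j/e_{j-1})$ is nonincreasing.

If $\omega>2$, there is a first index $j\in\{1,\dots,r-1\}$ with $\widehat W<W_j/2$. Call this event $\mathsf E_j$. On it, $\widehat W\ge W_{j-1}/2$, so $W_j=e_j$ and
$$\omega\le2R_j\cdots R_{r-1}\le2R_j^{\,r-1}.$$
Moreover, all $2r-1$ independent estimates of $e_j$ fall below $e_j/2$ on $\mathsf E_j$. By Lemma S2 and Chebyshev's inequality, each does so with probability at most $1/(2R_j)$. Thus
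$$\mathbb E\omega^2\le4+\sum_{j=1}^{r-1}4R_j^{2r-2}(2R_j)^{1-2r}\le4+4(r-1)2^{1-2r}\le5 .\qquad∎$$

**Proof of Theorem 2.** Here $\mathcal M$ again denotes the mean before rescaling. Define
$$g_k=\frac{e_{rk}}{W_{r-1,k}},\qquad G=\sum_kg_k,\qquad u_k=\frac1r\sum_{i\ge r}x_{ik},$$
so that $\sum_ku_k=\delta_r^2(\mathcal M)/(r\nu^2)$. Conditionally on the groups $t\ge1$, the mean of $T$ is $\mu=\sum_k\omega_kg_k$. By Lemma S2, its conditional variance is at most $\frac18\sum_k\omega_k^2(1\vee g_k)$. Lemma S3 and Minkowski's inequality give
$$\mathbb E(T-\mu)^2\le\tfrac58(I_3+G),\qquad\mathbb E\mu^2\le5G^2 .\tag{S.2}$$

We also use two inequalities for a single slice:
$$e_r\le e_{r-1}\sum_{i\ge r}x_i,\qquad je_j\ge e_{j-1}\sum_{i\ge j}x_i .\tag{S.3}$$
The first holds because the largest element of an $r$-subset of indices is at least $r$. The second follows from $je_j=\sum_{|S|=j-1}\big(\prod_{i\in S}x_i\big)\sum_{i\notin S}x_i$.

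*(1)* By (S.3), $G\le r\sum_ku_k\le v^2/\nu^2\le1/20$. Then (S.2) gives $\mathbb ET^2\le I_3$, and Markov's inequality gives $\mathbb P(\phi=1)\le\alpha$.

*(2)* The first condition gives $x_{r-\ell,k}\ge r$ when $\ell<r$. Consider a slice with $u_k>0$. By (S.3), each ratio $e_{jk}/e_{j-1,k}$ with $j\le r$ is at least $u_k$, and those with $j\le r-\ell$ are at least $1$. Therefore
$$g_k=\min_{0\le i<r}\ \prod_{j=i+1}^r\frac{e_{jk}}{e_{j-1,k}}\ge u_k\wedge u_k^\ell .$$
The bound $g_k\ge u_k\wedge u_k^\ell$ is trivial when $u_k=0$.

Put $K=256r^2\alpha^{-3}$. The second condition gives $\sum_ku_k\ge2KI_3^{1-1/(2\ell)}$. If the slices with $u_k>1$ carry at least half of this sum, then $G\ge K\sqrt{I_3}$. Otherwise, Hölder's inequality on the remaining slices gives
$$G\ge I_3^{1-\ell}\big(KI_3^{1-1/(2\ell)}\big)^\ell\ge K\sqrt{I_3}.$$

By Cauchy–Schwarz, $G^2\le\mu\sum_kg_k/\omega_k$. The last sum has mean at most $2rG$, by Lemma S3. Hence $\mathbb P\{\mu<\alpha G/(4r)\}\le\alpha/2$. By (S.2) and $G\ge K\sqrt{I_3}$,
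$$\mathbb P\Big\{|T-\mu|>\frac{\alpha G}{8r}\Big\}\le\frac{64r^2(I_3+G)}{\alpha^2G^2}\le\frac\alpha2 .$$
Outside these two events, $T\ge\alpha G/(8r)>\sqrt{I_3/\alpha}$. ∎

### Appendix S3. Proofs for Section 3

The next lemma is a bias bound of the kind used for averaged M-estimators by Zhang et al. (2013). We include a proof to make the dependence on $p$ explicit.

**Lemma S4.** *Under Assumptions 1–2, let $\widetilde\theta$ be the least-norm minimizer over $\|\theta\|_2\le2\kappa$ of the empirical risk $F_b$ of $b\ge p^3$ observations. For a constant $C_1$ depending only on $\kappa$ and $h$,*
$$\|\mathbb E\widetilde\theta-\theta^*\|_2^2\le C_1p^3/b^2,\qquad\mathrm{Cov}(\widetilde\theta)\preceq(C_1/b)I .$$

**Proof.** For both kernels, $L_h''$ is bounded by $1/h$ and is Lipschitz with constant $2/h^2$. Put $H=\nabla^2F(\theta^*)$ and
$$\epsilon_1=\|\nabla F_b(\theta^*)\|_2,\qquad\epsilon_2=\|\nabla^2F_b(\theta^*)-H\|_{op},\qquad\Lambda=\frac2{h^2}\Big\|\frac1b\sum_i\|z_i\|_2\,z_iz_i^{\mathsf T}\Big\|_{op}.$$
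Then $\|\nabla^2F_b(\theta)-H\|_{op}\le\epsilon_2+\Lambda\|\theta-\theta^*\|_2$ for every $\theta$. Set
$$\zeta=\epsilon_1+\epsilon_2+\Lambda\epsilon_1,\qquad R=\widetilde\theta-\theta^*+H^{-1}\nabla F_b(\theta^*).$$

Suppose that $\zeta\le1/(10\kappa^2)$. The ball of radius $5\kappa\epsilon_1$ about $\theta^*$ is feasible, and on it $\|\nabla^2F_b-H\|_{op}\le5\kappa\zeta\le1/(2\kappa)$. On its boundary,
$$F_b(\theta)-F_b(\theta^*)\ge-5\kappa\epsilon_1^2+25\kappa\epsilon_1^2/4 .$$
If $\epsilon_1>0$, this is positive, so by convexity $\widetilde\theta$ lies inside the ball and is stationary. If $\epsilon_1=0$, then $\widetilde\theta=\theta^*$. In either case, expanding $\nabla F_b(\widetilde\theta)=0$ gives $\|R\|_2\le25\kappa^3\zeta\epsilon_1$.

If $\zeta>1/(10\kappa^2)$, we use $\|R\|_2\le3\kappa+\kappa\epsilon_1$. Thus, in all cases,
$$\|R\|_2\le C(\zeta\epsilon_1+\zeta^3).$$

For fixed $s\ge2$, the Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $L^s$ norm of a mean of $b$ centered i.i.d. vectors by $C_sb^{-1/2}$ times that of one summand. Assumption 2 gives $(\mathbb E\|z\|_2^s)^{1/s}\le C_s\kappa\sqrt p$, and $\mathbb E[\|z\|_2(u^{\mathsf T}z)^2]\le C\sqrt p$ for unit $u$. Using the Frobenius norm for the centered matrices, we obtain
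$$\|\epsilon_1\|_{L^{12}}\le C\sqrt{p/b},\qquad\|\epsilon_2\|_{L^{12}}\le Cp/\sqrt b,\qquad\|\Lambda\|_{L^{12}}\le C(\sqrt p+p^{3/2}/\sqrt b)\le C\sqrt p .$$
Hence $\|\zeta\|_{L^6}\le Cp/\sqrt b$, and
$$\mathbb E\|R\|_2^2\le C(p^3/b^2+p^6/b^3)\le Cp^3/b^2\le C/b .$$
The vector $H^{-1}\nabla F_b(\theta^*)$ is centered and has covariance at most $(\kappa^4/b)I$. Both assertions follow. ∎

**Proof of Theorem 4.** In both settings, the summaries are independent with a common mean $\mathcal M$.

In Setting (a), $\mathcal M=\mathbb E[y\mathcal X]$, and the covariance is at most $(8\kappa^2r^2/N)I$. Assumption 3 gives $\mathrm{rank}(M_k)=\mathrm{rank}(B_k^*)$ and $\sigma_i(M_k)\ge\sigma_i(B_k^*)/\kappa$. Take $C_0^2=8\kappa^2$.

In Setting (b), the block size $b=\lfloor n/(4r^2)\rfloor$ satisfies $b\ge mp^3$ and $mb\ge N/(8r^2)$. By Lemma S4, both $\|\mathcal M-\mathcal B^*\|_F^2$ and the largest eigenvalue of the covariance are at most $C_1/(mb)$. Take $C_0^2=8C_1$, so that both are at most $v^2$.

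In either setting, (2.2) holds, and $\mathrm{rank_t}(\mathcal B^*)<r$ implies $\delta_r(\mathcal M)\le v$. Singular values and $\delta_r$ are 1-Lipschitz in Frobenius norm, so we also have
$$\sigma_i(M_k)\ge\sigma_i(B_k^*)/\kappa-v,\qquad\delta_r(\mathcal M)\ge\delta_r(\mathcal B^*)/\kappa-v .$$
Theorem 2 with $v=C_0r/\sqrt N$ completes the proof. ∎

**Proof of Corollaries 1 and 2.** For the lower bounds in Corollary 1, use Lemma 1 and Theorem 1 with $\eta=1/2$. The errors then sum to at least $3/4$. For the upper bounds, use Theorem 4 with $\alpha=1/4$, together with $s_r\le\delta_r$. The first assertion is the case $\ell=r$.

For Corollary 2, the proof of Theorem 4 verifies (2.2) with $v=C_0\bar r/\sqrt N$ and gives $\delta_j(\mathcal M)\le v$ for $j>r$. By Theorem 2(1), each test with $j>r$ rejects with probability at most $\alpha/\bar r$. Under the signal condition, Theorem 2(2) with $\ell=r$ shows that the test with $j=r$ accepts with probability at most $\alpha/\bar r$. A union bound over at most $\bar r$ tests proves both claims. ∎
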